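\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\zT}{\mathbf{z}_{\text{T}}}

\begin{document}
\title{On the Number of Reports Needed for Target Localization with Binary Detectors of Unknown Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target in $l$ dimensional space is sensed by on the order of $n$ randomly placed noise free binary detectors. The fusion center uses feedback to choose the order in which sensors speak, and only sensor reports are charged. It is proven that when the detection radius is unknown, $\log\log n/\log\gamma_l+O(1)$ reports are necessary and sufficient to find the center of the smallest ball enclosing all detecting sensors. Here $\gamma_l$ is an explicit algebraic number, with $\gamma_2=\sqrt3$ and $\gamma_3\approx1.395$. Fewer reports cannot give even the same order of accuracy. This remains true if the fusion center knows every sensor position and non-detecting sensors may speak. A comparison with the case of a known radius shows that ignorance of the radius multiplies the leading term by exactly $2$ in the plane and by about $1.6$ in space.
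\end{abstract}

\begin{tabular}{l l}
$\zT$, $R$ & Target location and detection radius\\
$n$ & Mean number of sensors in a ball of the nominal radius $R_0$\\
$\mathcal T$ & Possible target region\\
$b$ & $\beta_l$ if the radius is known, $\gamma_l$ if it is unknown\\
$\alpha_m$, $\sigma_m$ & Exponents defined in \eqref{rec} and their partial sums\\
$x=(\theta,r)$ & Offset of $(\zT,R)$ from a reference pair\\
$(u,t)$ & Direction and radial offset of a sensor\\
$f_x(u)$ & The linear form $r+u\cdot\theta$\\
$V_i(K)$ & $i$th intrinsic volume of $K$\\
$w_m(K)$, $P_m(K)$ & $m$th smallest semi-axis of the John ellipsoid of $K$, and $w_1\cdots w_m$\\
\end{tabular}

\section{Introduction}
Shoari and Seyedi \cite{SS15} studied localization with noise free binary detectors under censoring, where only the detecting sensors transmit their locations. For a known detection radius $R$ they showed that the best translation equivariant estimator is the center of mass of the \textit{possible target region} $\mathcal T$, the intersection of the balls of radius $R$ around the detecting sensors. (See \cite{S15} on the role of equivariance.) For an unknown radius, which is the case of a non-cooperative target, their simulations favor the center of the minimum enclosing circle or ball (MEC) proposed in \cite{SS10}.

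Censoring is meant to save transmissions, but the sufficient statistics of \cite{SS15} show that almost all remaining transmissions are still redundant. Suppose about $n$ sensors detect. The mean number that shape $\mathcal T$ in the plane tends to $\pi^2/2$ \cite{FKV}; see \cite{Fodor} for higher dimensions. For an unknown radius the relevant sensors are the corners of the convex hull, and there are on the order of $n^{(l-1)/(l+1)}$ of them \cite{Reitzner}. Yet no sensor knows whether it is one of these. We ask how many sensors really have to speak, and how much this number grows when the radius is unknown.

The standard way to let informative sensors speak first is ordered transmission \cite{BS,QJM}. With feedback, our question becomes one of self-directed learning \cite{GS,DH}, or of auditing \cite{SSS} if only positive answers are charged. The closest result is due to Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ}, who label $n$ random points of a sphere in $\mathbb R^d$ according to an unknown homogeneous halfspace with $O(d\log\log n)$ mistakes. We borrow two of their ideas: asking first where an answer would be most surprising, and using a fresh part of the sample in each round. That work gives no lower bound for self-directed learners that grows with $n$, and it does not treat balls. Intrinsic volumes were used to measure the progress of a search in \cite{PLS}.

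Here we find the number of reports up to an additive constant in every dimension. With a known radius, the sensors act locally as isotropic random hyperplanes, much as in \cite{DKTZ}, and we include this case as the baseline. The main result concerns the unknown radius. There the parameter has $l+1$ coordinates, but all sensor hyperplanes have their normals on a single cone. A ball can shrink while it stays tangent at the reporting sensor, so each report is blind in one direction. We determine the exact cost of this blindness. The proof uses a change of scale near a ray of the cone, modeled on the Lorentz rescaling of harmonic analysis \cite{Wolff}.

Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:upper} builds the protocol. Section \ref{sec:peel} develops the geometry needed for the lower bound, which is proven in Section \ref{sec:lower}. Section \ref{sec:count} combines the two bounds, and Section \ref{sec:concl} concludes.

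\section{Problem Formulation}
\label{sec:model}
Fix $l\ge2$. The sensors form a homogeneous Poisson process of known density in a bounded region $\mathbb G\subset\mathbb R^l$ that contains the ball of radius $3R_0$ around the origin. The target satisfies $|\zT|\le R_0$, and a sensor detects if and only if it is within distance $R$ of $\zT$. In the known case $R=R_0$. In the unknown case $R$ is any number in $[R_0,2R_0]$. Let $n$ be the mean number of sensors in a ball of radius $R_0$. We take $R_0/n$ as the unit of length, so that $R_0=n$.

The \textit{full estimate} is computed from all detecting sensors. It is the center of mass of $\mathcal T$ in the known case and the center of the MEC in the unknown case. Lemma \ref{shell} shows that its error is bounded in probability in our units.

We consider two kinds of protocol. Both may be randomized, and in both, broadcasts and silence are free.
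\begin{itemize}
\item In a \textit{timer protocol} the fusion center does not know the sensor positions. In each round it broadcasts an eligibility rule and a score, which each sensor evaluates from its own position and a private random label. The eligible detecting sensor with the highest score, if there is one, reports its position. Timers that decrease with the score implement this.
\item In a \textit{polling protocol} the fusion center knows all positions. It makes finitely many polls, one at a time and adaptively. A \textit{positive} poll asks a sensor to report if it detects. A \textit{negative} poll asks it to report if it does not.
\end{itemize}
Polling in order of score simulates any timer protocol with the same number of reports.

For $b\ge1$ define
\begin{equation}\label{rec}
\alpha_1=\begin{cases}1&\text{known radius,}\\ b&\text{unknown radius,}\end{cases}
\qquad \alpha_{m+1}=\frac{1+b\alpha_m}{2},\qquad \sigma_m=\alpha_1+\dots+\alpha_m .
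\end{equation}
Since $\alpha_2\ge\alpha_1$, the sequence $\alpha_m$ is nondecreasing. The function $b\sigma_{l-1}$ increases strictly with $b$ from the value $l-1$, so
\begin{equation}\label{root}
b\,\sigma_{l-1}=l+1
\end{equation}
has a unique root $b>1$. From now on $b$ is this root. We call it $\beta_l$ in the known case and $\gamma_l$ in the unknown case.

\begin{theo}\label{main}
Fix $0<\varepsilon<1$. Let $k(n)$ be the least $k$ such that some protocol with at most $k$ reports outputs the full estimate with probability at least $1-\varepsilon$, for every allowed $(\zT,R)$. For timer protocols and for polling protocols alike,
\[
k(n)=\frac{\log\log n}{\log\gamma_l}+O(1)\quad\text{if $R$ is unknown},\qquad
k(n)=\frac{\log\log n}{\log\beta_l}+O(1)\quad\text{if $R$ is known},
\]
as $n\to\infty$. The $O(1)$ terms depend only on $l$ and $\varepsilon$.
\end{theo}

Below, $c$ and $C$ are positive constants that depend only on $l$ and may change from line to line, and $\asymp$ means equality up to such factors. The number $n$ and a level parameter $a$ are always larger than a suitable constant. We write $X\gtrapprox Y$ for $X\ge a^{-C}Y$, and put $k_0=\lfloor\log_b\log n\rfloor$.

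Both bounds use the following coordinates. Take a reference pair $(\mathbf c,\hat R)$ whose offset $x=(\theta,r)=(\zT-\mathbf c,R-\hat R)$ satisfies $|x|\le n^{1/4}$. In the known case $r=0$. Write a sensor position as $\mathbf c+(\hat R+t)u$ with $|u|=1$. Within $\mathbb G$ and for $|t|\le n^{1/2}$, the pairs $(u,t)$ have intensity $\asymp du\,dt$. The sensor detects when $\hat R+t\le u\cdot\theta+(R^2-|\theta|^2+(u\cdot\theta)^2)^{1/2}$, that is, when
\begin{equation}\label{lin}
t\le f_x(u)-\eta,\qquad\text{where } f_x(u)=r+u\cdot\theta\ \text{ and }\ 0\le\eta=\eta(x,u)\le n^{-1/2}.
\end{equation}

\section{A Timer Protocol}
\label{sec:upper}
The private labels split the sensors into independent Poisson classes. Each round uses a new class, so its sensors are independent of the past.

\begin{lemma}\label{coarse}
Fix $\delta>0$. Using half of the sensors and a number of reports that depends only on $l$ and $\delta$, a timer protocol finds $(\zT,R)$ to within $n^\delta$, except with probability $O(1/n)$.
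\end{lemma}
\begin{proof}
Suppose the current estimate $(\mathbf c,\hat R)$ has error at most $w$, where $n^\delta\le w\le2n$. Let $v_0,\dots,v_l$ be the unit vertices of a centered regular simplex, and put $q_i=\mathbf c-Mwv_i$ with $M$ a large constant. In round $i$ the score is the distance from $q_i$.

Write $\zT-q_i=\Delta u^*$ with $|u^*|=1$, so that $\Delta\asymp w$. No detecting sensor scores more than $\Delta+R$. A sensor at $\zT+(R-s)u$, with $s\ge0$, scores at least $\Delta+R-s-\Delta|u-u^*|^2$. With $h=w^{l/(l+1)}$, the mean number of detecting sensors that score at least $\Delta+R-h$ is therefore at least $ch(h/w)^{(l-1)/2}=cw^{1/2}$. A class holding a fixed fraction of the sensors contains one of them, except with probability $O(1/n)$.

The fusion center thus learns each $|\zT-q_i|+R$ to within $h$. On the ball of radius $w$ around the estimate, the derivative of this map has rows $(v_i+O(1/M),1)$. It is uniformly close to a fixed invertible matrix, so the map has a Lipschitz inverse, and the error falls to $Cw^{l/(l+1)}$. Starting from $w=2n$, a bounded number of repetitions suffices.
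\end{proof}

We say that the fusion center is at \textit{level} $a$ if it holds a reference pair and an orthonormal frame in which
\[
|\theta_m|\le w_m:=e^{a\alpha_m},\qquad m=1,\dots,l.
\]
In the unknown case it must also hold a unit vector $v$ with $|r+v\cdot\theta|\le e^a$. After each round, $v$ will be the direction of the last reporter.

\begin{lemma}\label{round}
Suppose the fusion center is at level $a$, with $e^{a\alpha_l}\le n^{1/5}$, and let $a'\ge a/b+C\log a$. One report from a new class holding a fraction $q$ of the sensors brings it to level $a'$, except with probability $e^{-cqa}$.
\end{lemma}
\begin{proof}
We parametrize directions as $u=v+\mu(p)(p,1)$, where $p\in\mathbb R^{l-1}$ lies in the cube $|p_m-p^0_m|\le1/(2l)$. In the known case take $v=0$, $p^0=0$ and $\mu=(1+|p|^2)^{-1/2}$. In the unknown case orient the last axis so that $v_l\le0$, and take
\[
p^0=-(v_1,\dots,v_{l-1}),\qquad \mu(p)=\frac{-2\,v\cdot(p,1)}{1+|p|^2}.
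\]
Here $-v\cdot(p^0,1)\ge1$, so $-v\cdot(p,1)\ge1/2$ on the cube. In both cases $|u|=1$, $\mu\asymp1$, the first two derivatives of $1/\mu$ are bounded, and $du\asymp dp$.

Put $\zeta=r+v\cdot\theta$, $s=t/\mu(p)$ and $D=e^{a/b}$. By \eqref{rec} and \eqref{root},
\begin{equation}\label{ids}
|\zeta|\le e^{a\alpha_1/b},\qquad D\le e^{a\alpha_1/b},\qquad \sqrt{Dw_m}=e^{a\alpha_{m+1}/b},\qquad D\prod_{m<l}\sqrt{D/w_m}=1 .
\end{equation}
By \eqref{lin}, every detecting sensor satisfies $s\le G(p):=(p,1)\cdot\theta+\zeta/\mu(p)$. Make the sensors of the class with $p$ in the cube eligible, and give them the score $s-\Phi(p)$, where
\[
\Phi(p)=\frac B2\sum_{m<l}w_m(p_m-p^0_m)^2
\]
and $B$ is a large constant.

Let $\Psi=G-\Phi$. Since $|\zeta|\le w_1$, the Hessian of $-\Psi$ lies between $\frac B2\operatorname{diag}(w_m)$ and $2B\operatorname{diag}(w_m)$. Moreover
\begin{equation}\label{grad}
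\partial_m\Psi=\theta_m+O(|\zeta|)-Bw_m(p_m-p_m^0).
\end{equation}
Hence the maximizer $p^*$ of $\Psi$ lies in the middle half of the cube, and $\nabla\Psi(p^*)=0$.

Consider the set where $|p_m-p^*_m|\le\sqrt{D/w_m}$ for all $m<l$ and $aD\le G(p)-s\le2aD$. Its sensors detect, by \eqref{lin}, and score at least $\Psi(p^*)-CaD$. By \eqref{ids} it holds on average at least $cqa$ sensors of the class. If it holds one, the reporter $(p,s)$ satisfies
\[
\big(G(p)-s\big)+\big(\Psi(p^*)-\Psi(p)\big)\le CaD .
\]
Both terms are nonnegative. The first shows that $r+u\cdot\theta=\mu G(p)$ is now known to within $Cae^{a/b}$, and hence $(p,1)\cdot\theta$ to within $Cae^{a\alpha_1/b}$. The second gives $|p_m-p^*_m|\le C\sqrt{aD/w_m}$. By \eqref{grad} at $p^*$, each $\theta_m$ with $m<l$ is then known to within $Cae^{a\alpha_{m+1}/b}$.

Move the reference pair to the center of these $l+1$ constraints. The new $\theta$ lies in a bounded shear of a box with half sides $Cae^{a\alpha_m/b}$, $m=1,\dots,l$. By the singular value decomposition, this set fits in a rectangular box whose sides are larger by a constant factor. As all $\alpha_m\ge1$, this is level $a'$, with $u$ as the new $v$.
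\end{proof}

\begin{theo}\label{upper}
For $C\le j\le k_0$, a timer protocol with at most $k_0-j+C$ reports finds $(\zT,R)$ to within $\exp(b^j)$ with probability at least $1-Cb^{-j}$.
\end{theo}
\begin{proof}
Let $a_i=b^i+Mi$, with $M$ so large that $a_{i-1}\ge a_i/b+C\log a_i$ for all large $i$. Let $i_1$ be the largest index with $e^{a_i\alpha_l}\le n^{1/5}$. Then $i_1=k_0-O(1)$ and $e^{a_{i_1}}\ge n^c$, so Lemma \ref{coarse} reaches level $a_{i_1}$ with $O(1)$ reports.

Pass from level $a_i$ to level $a_{i-1}$ by Lemma \ref{round}, with $q=1/(4i^2)$. Stop at $i=\min(i_1,j-C')$, where the constant $C'$ ensures $3l\,e^{a_i\alpha_l}\le\exp(b^j)$. The total failure probability is at most $O(1/n)+\sum_{i\ge j-C'}\exp(-cb^i/i^2)\le Cb^{-j}$.
\end{proof}

\section{Peeling a Convex Body}
\label{sec:peel}
We use standard facts from \cite{Schneider}. A convex body $K\subset\mathbb R^q$ contains its John ellipsoid and lies in the concentric $q$-fold dilate of it. Let $w_1(K)\le\dots\le w_q(K)$ be the semi-axes, and put $P_m=w_1\cdots w_m$ and $P_0=1$. The intrinsic volumes are monotone and additive, $V_q$ is volume, and $V_1$ is a constant times the spherical mean of the support function $h_K$. Comparison with a box gives
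\begin{equation}\label{john}
V_q(K)/V_{q-m}(K)\asymp P_m(K),\qquad \text{inradius of }K\asymp w_1(K).
\end{equation}
For an ellipsoid, $P_m$ is a constant times the least volume of a central $m$ dimensional section. So $P_m$ is monotone under inclusion up to a constant. Also, an invertible linear map multiplies $P_m$ by a factor that lies between the products of its $m$ smallest and its $m$ largest singular values.

\begin{lemma}\label{cap}
Let $Q\subset\mathbb R^l$ be a convex body with inradius $\varrho$. Let $F$ be empty or the intersection of $Q$ with a supporting hyperplane. For $1\le m\le l-1$,
\[
\big(V_{l-m}(Q)-V_{l-m}(F)\big)\,V_l(Q)\ \ge\ c\,\varrho^{\,m+2}\,V_{l-m-1}(Q)^2 .
\]
\end{lemma}
\begin{proof}
First let $m=l-1$. We may assume $F\neq\emptyset$, since enlarging $F$ only lowers the left side. Let $\mathcal B$ be the unit ball. Translate so that $M\mathcal B\subset Q\subset lM\mathcal B$, with $M$ positive definite. The set $M^{-1}F$ lies in $\{y:y\cdot e\le-1\}$ for some unit vector $e$. If $|\xi-e|\le1/(2l)$, then $h_{M^{-1}Q}(\xi)\ge1/2$ and $h_{M^{-1}F}(\xi)\le-1/2$.

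Hence $h_Q-h_F\ge1$ on the image of this small ball under $M^{-1}$. The image has volume at least $c/V_l(Q)$ and lies in $(2l/\varrho)\mathcal B$. Since $h_Q\ge h_F$ everywhere, integration over $(2l/\varrho)\mathcal B$ gives
\[
C\varrho^{-l-1}\big(V_1(Q)-V_1(F)\big)\ge c/V_l(Q),
\]
which is the claim.

For general $m$ we use Crofton's formula $\int V_i(K\cap L)\,dL=c_iV_{l-m-1+i}(K)$, where the integral is over flats $L$ of dimension $m+1$. Let $Q'$ be $Q$ shrunk by one half about its incenter. If $L$ meets $Q'$, then $Q\cap L$ has inradius at least $\varrho/2$. The first case, applied inside $L$, gives
\[
\big(V_1(Q\cap L)-V_1(F\cap L)\big)\,V_{m+1}(Q\cap L)\ge c\varrho^{\,m+2}.
\]
These flats have measure $cV_{l-m-1}(Q)$. Take square roots, integrate, and apply the Cauchy--Schwarz inequality.
\end{proof}

A \textit{peeling} of a convex body $J$ is a finite sequence of hyperplane cuts. Cut $i$ removes a \textit{piece} $Q_i$ from what remains, and the \textit{facet} $F_i$ is the intersection of this piece with the cutting hyperplane $H_i$. The last cut removes everything that is left, and its facet is taken to be empty. Cuts that remove no volume are deleted. By additivity,
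\begin{equation}\label{tele}
\sum_i\big(V_m(Q_i)-V_m(F_i)\big)=V_m(J),
\end{equation}
and every term is nonnegative.

\begin{lemma}\label{peel}
Consider a peeling of an ellipsoid $J\subset\mathbb R^l$ in which some cuts are marked. Let $h,\lambda>0$ satisfy $w_1(J)\ge h/4$ and $\lambda^2h^{l+1}\le P_{l-1}(J)$. Assume that for every ball of radius $s$ and every centered ellipsoid $E$, at most
\begin{equation}\label{sparse}
C\big(a+\lambda s\vol E\big)
\end{equation}
marked hyperplanes meet both $J$ and the ball and have their unit normal in $E$. Then, apart from pieces of total volume at most $Ca^{-4}\vol J$, each marked piece contains
\begin{enumerate}
\item a ball of radius $\gtrapprox h$, and
\item an $(l-1)$ dimensional ellipsoid $S$, parallel to its cut, with $P_m(S)^2\gtrapprox h^mP_m(J)$ for $1\le m\le l-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $|F|=V_{l-1}(F)$. We first show that
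\begin{equation}\label{area}
\sum_{i\text{ marked}}|F_i|\le Ca\vol J/h .
\end{equation}
By \eqref{sparse} there are at most $C(a+\lambda w_l(J))$ nonempty marked facets. Each has area at most $C\vol J/h$. So those with $|F_i|<\lambda h^l$ contribute at most $Ca\vol J/h+C\lambda^2h^lw_l(J)\le Ca\vol J/h$.

For each other marked facet, let $\nu_i$ be its unit normal. Write its John ellipsoid as $o_i+M_i\mathcal B$, with $M_i$ symmetric and $M_i\nu_i=0$. Form the tube
\[
o_i+\tfrac12M_i\mathcal B+[-h,h]\nu_i .
\]
It has volume at least $ch|F_i|$ and lies in the $5$-fold dilate of $J$.

Fix a point $y$, let $i$ be the last index whose tube contains $y$, and let $i'\le i$ be any such index. The facet $F_i$ lies on the retained side of $H_{i'}$. The distance to $H_{i'}$ is therefore affine and nonnegative on $o_i+M_i\mathcal B$, so it is at least $|M_i\nu_{i'}|/2$ on $o_i+\frac12M_i\mathcal B$. It is at most $2h$ at some point of the latter set. Thus $|M_i\nu_{i'}|\le4h$.

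All these normals $\nu_{i'}$ consequently lie in one centered ellipsoid of volume $Ch^{l-1}/|F_i|\le C/(\lambda h)$. Their hyperplanes pass within $h$ of $y$. By \eqref{sparse}, at most $Ca$ tubes contain $y$. Summing the volumes of the tubes proves \eqref{area}.

Next, cut each marked piece parallel to its hyperplane into the fewest layers of thickness at most $h$. Removing the outermost layer first, we again have a peeling. A piece $Q$ of width $d$ receives fewer than $d/h$ new facets, each of area at most $l\vol Q/d$, so \eqref{area} still holds. By \eqref{tele}, the marked layers satisfy $\sum V_{l-1}(Q)\le Ca\vol J/h$.

Discard a marked layer $Q$, with facet $F$, unless
\[
V_{l-1}(Q)\le\frac{a^5\vol Q}{h}\qquad\text{and}\qquad V_{l-m}(Q)-V_{l-m}(F)\le\frac{a^4\vol Q}{P_m(J)}\quad(1\le m\le l-1).
\]
By the last bound, \eqref{tele} and \eqref{john}, the discarded volume is at most $Ca^{-4}\vol J$. A retained layer has inradius at least $ch/a^5$, and Lemma \ref{cap} gives $P_{m+1}(Q)^2\gtrapprox h^{m+2}P_m(J)$.

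Let $S$ be the central section of the John ellipsoid of $Q$ parallel to the cut. Take the smallest central $m$ dimensional section of $S$ and adjoin the normal direction. This gives an $(m+1)$ dimensional section of that ellipsoid with volume at most $ChP_m(S)$. Hence $P_m(S)\ge cP_{m+1}(Q)/h$. Every piece that contains a retained layer thus has both properties.
\end{proof}

\section{A Lower Bound for All Protocols}
\label{sec:lower}
Take the origin as the reference point, with $\hat R=n$ in the known case and $\hat R=3n/2$ in the unknown case. Let $x$ be uniform on the ball $\Omega=\{|x|\le n^{1/4}\}$ of $\mathbb R^l$ or $\mathbb R^{l+1}$, respectively, independently of the sensors. We replace the detection rule by $t\le f_x(u)$. By \eqref{lin}, the probability that this changes the answer of any sensor is at most $Cn^{-1/2}$. Each sensor is now a hyperplane in $x$. Only those with $|t|\le2n^{1/4}$ can meet $\Omega$, and only those are counted below.

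Fix the sensors and the randomness of a polling protocol. A \textit{cell} after $k$ reports is a set of all $x\in\Omega$ that give the same answers up to and including the $k$th report. Cells are convex, and we ignore their boundaries. Within a cell, the protocol follows a fixed list of polls until the next report. This list peels the cell, and the pieces are the next cells. If the list can end without a report, we append a fictitious positive poll that is answered on all of $\Omega$.

The cells depend on the sensors, so we need a bound on sensor counts that is uniform over a class of sets. Call $x$ \textit{$a$-regular} if the following holds for every set $Y$ of pairs $(u,t)$ defined by at most four polynomial inequalities of degree at most two. The number of sensors in $Y$ with $|t-f_x(u)|\le10e^{a\alpha_{l-1}}$ is at most $8$ times its mean plus $C_1a$.

\begin{lemma}\label{regular}
For a suitable constant $C_1$, each fixed $x$ is $a$-regular with probability at least $1-e^{-a}$.
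\end{lemma}
\begin{proof}
We use the symmetrization argument of Vapnik and Chervonenkis. The sets $Y$ have finite VC dimension $V=V(l)$, so they pick out at most $(N+1)^V$ subsets from any $N$ points \cite[Ch.~13]{DGL}. Take an independent copy of the sensors. If some $Y$ violates the bound, then with probability at least $1/2$ the count of the copy in $Y$ is at most twice the mean. In that event $Y$ holds at least $C_1a$ points of the union, and at least $4/5$ of them are original.

Given the union, each point is original with probability $1/2$, independently. By Hoeffding's inequality, a fixed subset is this unbalanced with probability at most $e^{-C_1a/6}$. The number $N$ of points of the union in the band is Poisson with mean at most $Ce^{a\alpha_{l-1}}$. So the failure probability is at most $2E[(N+1)^V]e^{-C_1a/6}\le e^{-a}$ for large $C_1$.
\end{proof}

Call a centered ellipsoid $E\subset\mathbb R^l$ \textit{$a$-fat} if $P_m(E)\ge e^{a\sigma_m}$ for $1\le m\le l-1$ and $w_l(E)\le e^{a\alpha_{l-1}}$. In the known case, an \textit{$a$-plate} is a translate of an $a$-fat ellipsoid. In the unknown case it is a translate of
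\begin{equation}\label{plate}
\{(\theta,r):\ \theta\in E,\ |r+v\cdot\theta|\le e^a\},\qquad E\ \text{$a$-fat},\qquad |v|\le1-e^{-a(b-1/b)} .
\end{equation}
A convex set is \textit{$a$-large} if it contains an $a$-plate dilated by the factor $a^2$. We show that one report usually takes an $a$-large cell to an $a'$-large cell. In the next three lemmas,
\[
D=e^{a/b},\qquad 1\le a'\le a/b-C_2\log a,
\]
where $C_2$ is a sufficiently large constant.

\begin{lemma}\label{cyl}
Let $\Sigma=S+[0,1]y\subset\mathbb R^l$, where $S$ is an $(l-1)$ dimensional ellipsoid with $P_m(S)^2\gtrapprox D^me^{a\sigma_m}$ for $1\le m\le l-1$. Suppose that $y$ makes an angle at least $c$ with $S$ and that $|y|\gtrapprox e^{a\alpha_1/b}$. Then $P_m(\Sigma)\gtrapprox e^{a\sigma_m/b}$ for $1\le m\le l-1$. Any convex body with these bounds contains a translate of $a'^2E'$ for some $a'$-fat $E'$.
\end{lemma}
\begin{proof}
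The body $\Sigma$ is a bounded shear of a right cylinder, so $P_m(\Sigma)\ge c\min\{P_m(S),|y|P_{m-1}(S)\}$. By \eqref{rec}, $P_m(S)\gtrapprox\exp(a(\alpha_2+\dots+\alpha_{m+1})/b)$. Both terms of the minimum are therefore $\gtrapprox e^{a\sigma_m/b}$.

For the last statement, shrink the John ellipsoid by the factor $a'^2$. It still has $P_m\ge e^{a'\sigma_m}$ if $C_2$ is large. Truncating its semi-axes at $e^{a'\alpha_{l-1}}$ preserves these inequalities, because $\alpha_m$ is nondecreasing.
\end{proof}

\subsection{Known Detection Radius}
\begin{lemma}\label{stepknown}
Let $K\subset\Omega$ be an $a$-plate that contains an $a$-regular point. For any list of polls, the pieces of $K$ that are not $a'$-large have total volume at most $Ca^{-3}\vol K$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{peel} with $J=K$, $\lambda=1$, $h=D$ and all cuts marked. Regularity gives \eqref{sparse}, since the unit vectors in a centered ellipsoid have surface measure at most $l$ times its volume. Also $w_1(K)\ge e^a\ge D$, and $D^{l+1}=e^{a\sigma_{l-1}}$ by \eqref{root}. A good piece contains the ellipsoid $S$ and a segment of length $\gtrapprox D$ normal to it. By convexity it contains half of their Minkowski sum, and Lemma \ref{cyl} applies.
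\end{proof}

\subsection{Unknown Detection Radius}
We need one fact about the exponents:
\begin{equation}\label{expo}
\alpha_{l-1}\le1+b-1/b .
\end{equation}
This is clear for $l=2$. For $l\ge3$, \eqref{root} gives $b^2\le(l+1)/(l-1)\le2$. Induction gives $\alpha_m\le1/(2-b)$, and
\[
1+b-\frac1b-\frac1{2-b}=\frac{(b-1)(2-b^2)}{b(2-b)}\ge0 .
\]

\begin{lemma}\label{stepunknown}
The statement of Lemma \ref{stepknown} also holds when the radius is unknown.
\end{lemma}
\begin{proof}
Translate $K$ to the position \eqref{plate}. This shifts $t$ by an affine function of $u$, which affects neither regularity nor the upper bound on the intensity. We will slice $K$ along the level sets of $r+v\cdot\theta$. A slice meets the sensor hyperplanes at a small angle when $u$ is close to $v$, so we group the directions into windows
\[
U_\phi=\{u:\ \phi^2\le1-u\cdot v<4\phi^2\},\qquad \phi=1,\tfrac12,\tfrac14,\dots
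\]
By \eqref{plate}, a nonempty window has
\begin{equation}\label{phimin}
4\phi^2\ge De^{-ab},
\end{equation}
so there are $O(a)$ of them. Fix one window and mark the polls whose directions lie in it. It suffices to show that the marked pieces that are not $a'$-large have total volume at most $Ca^{-4}\vol K$.

\textit{Step 1: Rescaling.} Let $e=v/|v|$, or any unit vector if $v=0$. Let $A$ multiply the $e$ component by $\phi$ and fix $e^\perp$. Put $\xi=\xi(u)=A^{-1}(u-v)$. For $u\in U_\phi$ we have $|u-v|^2\le2(1-u\cdot v)\le8\phi^2$ and $1-|v|\le4\phi^2$. So the common component of $u$ and $u-v$ in $e^\perp$ has length at most $3\phi$, and
\[
|(u-v)\cdot e|\le\tfrac12|u-e|^2+1-|v|\le C\phi^2 .
\]
This gives $|Au|\le4\phi$ and $|\xi|\le C\phi$. On the other hand $\xi\cdot Au=1-u\cdot v\ge\phi^2$. Therefore
\begin{equation}\label{angle}
|\xi|\asymp|Au|\asymp\phi,\qquad\text{and $Au$ makes an angle at least $c$ with $\xi^\perp$.}
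\end{equation}

On the slice $r+v\cdot\theta=\zeta$ use the coordinate $y=A\theta$. The slice becomes the ellipsoid $J=AE$, and a sensor becomes the hyperplane $\xi\cdot y=t-\zeta$. We bound the intensity of the marked hyperplanes.

For $U\subset U_\phi$, the cone over $U$ with apex $v$ has volume $\frac1l\int_U(1-u\cdot v)\,du\asymp\phi^2|U|$, where $|U|$ is surface measure. Its image under $z\mapsto A^{-1}(z-v)$ has volume $\asymp\phi|U|$. By \eqref{angle} this volume is also $\asymp\phi^l|U'|$, where $U'$ is the set of normals $\nu=\xi/|\xi|$. Hence $du\asymp\phi^{l-1}d\nu$. The offset $s=(t-\zeta)/|\xi|$ has $dt\asymp\phi\,ds$. So the intensity is at most $C\phi^l\,d\nu\,ds$.

Lying in the window amounts to two linear inequalities in $u$. Meeting a ball, and having $\nu$ in an ellipsoid, are each one quadratic inequality in $(u,t)$. Every hyperplane that meets $K$ lies in the band around the regular point. Thus \eqref{sparse} holds with $\lambda=\phi^l$.

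\textit{Step 2: Peeling the slices.} Take $h=D/\phi$. We have $P_m(J)\ge\phi e^{a\sigma_m}$ for $m\le l-1$. In particular $w_1(J)\ge\phi e^{ab}\ge h/4$ by \eqref{phimin}. Since $l\ge2$, we also have $\lambda^2h^{l+1}=\phi^{l-1}e^{a\sigma_{l-1}}\le P_{l-1}(J)$.

Apply Lemma \ref{peel} in every slice and integrate over $\zeta$. Outside a set of volume $Ca^{-4}\vol K$, each point $x$ of a marked piece has the following property. In the coordinate $y$, the slice of that piece through $x$ contains a ball of radius $\gtrapprox D/\phi$ and a translate of a centered ellipsoid $S\subset\xi^\perp$ with
\begin{equation}\label{Sbound}
P_m(S)^2\gtrapprox(D/\phi)^m\phi\,e^{a\sigma_m}\ge D^me^{a\sigma_m},\qquad 1\le m\le l-1.
\end{equation}

\textit{Step 3: The blind direction.} Put $g=a^{-4}\min\{e^a/\phi^2,\,e^{ab}\}$. By \eqref{phimin} and $b+1/b\ge2$,
\begin{equation}\label{gbound}
\phi g\gtrapprox e^a,\qquad \phi^2g\gtrapprox D .
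\end{equation}
We claim that, outside a further set of volume $Ca^{-4}\vol K$, a point of a marked piece with direction $u$ is an endpoint of a translate of $[0,g](u,-1)$ that lies in the piece. We treat positive polls. For negative polls, reverse all directions.

Let $\tau=(-v,1+\phi^2)$. Since $w_1(E)\ge e^{ab}$, both $g(u,-1)$ and $g\tau$ belong to $9a^{-4}K$. For $u\in U_\phi$ and every unit vector $u'$,
\[
0\le1-u\cdot u'\le|u-v|^2+|u'-v|^2\le8(\phi^2+1-v\cdot u')=8f_\tau(u').
\]
So the points $x_s=x+s(u,-1)$, $0\le s\le g$, satisfy
\begin{equation}\label{sandwich}
f_{x-8g\tau}\le f_{x_s}\le f_x\ \text{ in every direction},\qquad f_{x_s}(u)=f_x(u).
\end{equation}

Let $i^+(x)$ and $i^-(x)$ be the positions in the list of the first positive and the first negative poll that would be answered at $x$, or $\infty$ if there is none. Along $\tau$ the function $i^+$ is nonincreasing and $i^-$ is nondecreasing. Call $x$ exceptional if $i^-(x-8g\tau)<i^+(x)<i^-(x)$. If both $x$ and $x'=x+s\tau$ were exceptional with $s\ge8g$, we would get
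\[
i^-(x)\le i^-(x'-8g\tau)<i^+(x')\le i^+(x)<i^-(x),
\]
which is impossible. So each line parallel to $\tau$ meets the exceptional set in length at most $8g|\tau|$. The body $K$ has a chord of length at least $ca^4g|\tau|$ in this direction, and $\vol K$ is at least $c$ times this length times the volume of its projection along $\tau$. The exceptional points of $K$ therefore have volume at most $Ca^{-4}\vol K$.

Discard these points and those outside $(1-9a^{-4})K$. Let $x$ be a remaining point that is removed by a marked positive poll with direction $u$. Then $x_s\in K$, and \eqref{sandwich} gives $i^+(x_s)=i^+(x)<i^-(x_s)$. This proves the claim.

\textit{Step 4: The new plate.} Let $Q$ be a marked piece with direction $u$ that contains a point retained in both Steps 2 and 3. A displacement $\theta$ within a slice is the vector $(\theta,-v\cdot\theta)$. For $\theta\in A^{-1}S$ we have $(u-v)\cdot\theta=0$, so this vector equals $(\theta,-u\cdot\theta)$. By Step 3 and convexity, $Q$ contains a translate of
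\[
\{(\theta,-u\cdot\theta):\theta\in\Sigma\},\qquad \Sigma=\tfrac12\big(A^{-1}S+[0,g]u\big).
\]
By \eqref{angle}, \eqref{Sbound} and \eqref{gbound}, the cylinder $A\Sigma$ satisfies the hypotheses of Lemma \ref{cyl}, because now $\alpha_1/b=1$. Since $A$ is a contraction, $P_m(\Sigma)\gtrapprox e^{a\sigma_m/b}$ as well.

The ball from Step 2 and the segment from Step 3 show that $Q-Q$ contains both $(su,-s\,u\cdot v)$ and $(su,-s)$ for some $s\gtrapprox D/\phi^2$. It also contains half their difference, which is $(0,s(1-u\cdot v)/2)$. So $Q$ contains a segment of length $\gtrapprox D$ in the $r$ direction.

By convexity and Lemma \ref{cyl}, $Q$ contains a translate of
\[
a'^2\,\{(\theta,r):\ \theta\in E',\ |r+u\cdot\theta|\le2e^{a'}\}
\]
for some $a'$-fat $E'$. Finally put $v'=(1-e^{-a'(b-1/b)})u$. For $\theta\in E'$, \eqref{expo} gives
\[
|(u-v')\cdot\theta|\le e^{a'(\alpha_{l-1}-b+1/b)}\le e^{a'} .
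\]
The set in braces thus contains the $a'$-plate defined by $E'$ and $v'$, and $Q$ is $a'$-large.
\end{proof}

We now iterate, treating both cases together.

\begin{theo}\label{lower}
Let $C\le j\le k_0-C$. For every polling protocol with at most $k_0-j-C$ reports, there is an allowed $(\zT,R)$ at which its error in the target location exceeds $\exp(b^j)$ with probability at least $1-Cb^{-j}$.
\end{theo}
\begin{proof}
Let $\Gamma$ be an $a$-large cell, say $\Gamma\supset x_0+a^2K$ with $K$ a centered $a$-plate. Let $X$ be the set of points of $\Gamma$ that either are not $a$-regular or have an $a'$-large next cell. For every $y$ in $\Gamma'=(1-a^{-2})\Gamma+a^{-2}x_0$, the plate $y+K$ lies in $\Gamma$. A fraction at least $1-Ca^{-3}$ of this plate belongs to $X$. This follows from Lemma \ref{stepknown} or \ref{stepunknown} if the plate has a regular point, and is trivial otherwise. Integrating over $y$,
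\[
\vol X\,\vol K\ \ge\int_{\Gamma'}\vol\big(X\cap(y+K)\big)\,dy\ \ge\ (1-Ca^{-2})\vol\Gamma\,\vol K .
\]
Sum over the cells, average over the sensors and the randomness of the protocol, and use Lemma \ref{regular}. This gives
\[
\Pr(\text{the next cell of $x$ is $a'$-large})\ge\Pr(\text{the current cell of $x$ is $a$-large})-Ca^{-2}.
\]

Let $a_i=b^i-Mi$, with $M$ so large that $a_{i-1}\le a_i/b-C_2\log a_i$ for all large $i$. Let $i_1=k_0-O(1)$ be the largest index with $e^{a_i\alpha_l}\le n^{1/5}$. The first cell $\Omega$ is $a_{i_1}$-large, with $v=0$. Let $k$ be the allowed number of reports and put $i=i_1-k$. If the constant in the statement is large enough, then $a_i\ge2b^j$. The final cell is $a_i$-large except with probability $C\sum_{i'>i}a_{i'}^{-2}\le Cb^{-j}$.

The output is constant on a final cell. An $a_i$-large cell is convex and has width at least $e^{a_i}$ in the $\theta_1$ direction, so the density of $\theta_1$ on it is at most $Ce^{-a_i}$. Given such a cell, the error is at most $\exp(b^j)$ with probability at most $C\exp(-b^j)$. The change of detection rule adds $Cn^{-1/2}\le Cb^{-j}$. The bound thus holds on average over $x\in\Omega$, and hence at some $x$.
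\end{proof}

\section{The Price of an Unknown Radius}
\label{sec:count}
\begin{lemma}\label{shell}
Fix $s\ge1$ and let $n$ be large. With probability at least $1-Ce^{-cs}$, the full estimate lies within $2s$ of the target, and it is unchanged when any detecting sensors deeper than $3s$ inside the detection ball are deleted.
\end{lemma}
\begin{proof}
Cover the unit sphere by finitely many caps of angular diameter $\pi/3$. With the stated probability, each cap contains the direction, seen from $\zT$, of a detecting sensor of depth at most $s$. For any vector $y$, one of these sensors is at distance at least $R-s+|y|/2$ from $\zT+y$.

Consider any set of detecting sensors that includes these. Its possible target region lies within $2s$ of $\zT$. The center of its MEC belongs to that region, and the radius of its MEC is at least $R-s$. A sensor deeper than $3s$ is within $R-s$ of every point of the region. Adding it therefore changes neither the region nor the MEC.
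\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound, take large constants $j$ and $s$, depending on $\varepsilon$, and run the protocol of Theorem \ref{upper}. Put $M=\exp(b^j)$, and let $(\mathbf c,\hat R)$ be the result. Then let every detecting sensor at distance at least $\hat R-3s-2M$ from $\mathbf c$ report. If the first stage succeeded, these include all detecting sensors of depth at most $3s$, and all of them have depth at most $3s+4M$. Their number is thus bounded by a Poisson variable of bounded mean, and we may stop after a constant number of them. By Lemma \ref{shell}, they give the full estimate with probability at least $1-\varepsilon$.

For the lower bound, Lemma \ref{shell} shows that a successful protocol has error at most $2s$ with probability at least $(1-\varepsilon)/2$ at every allowed parameter, for some constant $s$. Theorem \ref{lower}, with $j$ a large constant, then forces at least $k_0-O(1)$ reports.
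\end{proof}

Equation \eqref{root} gives the following values in the two dimensions of practical interest.
\begin{center}
\begin{tabular}{c|c|c|c}
$l$ & $\beta_l$ (known radius) & $\gamma_l$ (unknown radius) & $\log\beta_l/\log\gamma_l$\\ \hline
$2$ & $3$ & $\sqrt3$ & $2$\\
$3$ & $(\sqrt{41}-3)/2\approx1.702$ & root of $\gamma(1+\gamma)^2=8$, $\approx1.395$ & $\approx1.597$
\end{tabular}
\end{center}

\begin{remark}
For a given $b>1$, the exponents \eqref{rec} are larger in the unknown case, so $\gamma_l<\beta_l$. An unknown radius therefore raises the leading term in every dimension $l\ge2$. The factor tends to $1$ as $l\to\infty$. Indeed, \eqref{root} gives $b-1\le2/(l-1)$, and \eqref{rec} then gives $\sigma_{l-1}=(l-1)/(2-b)+O(1/l)$. Hence $b=1+1/l+O(l^{-2})$ in both cases.
\end{remark}

\begin{remark}
Theorems \ref{upper} and \ref{lower} also describe smaller budgets. For $C\le k\le k_0-C$, the least error that $k$ reports can guarantee with probability $0.99$ is, in the original units,
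\[
\frac{R_0}{n}\;n^{\Theta(b^{-k})}.
\]
The lower bound applies to every estimator, so the count in Theorem \ref{main} is not a peculiarity of the MEC.
\end{remark}

\section{Conclusion}
\label{sec:concl}
When the detection radius is unknown, $\log\log n/\log\gamma_l+O(1)$ reports are needed, and are enough, to localize a target as accurately as if all detecting sensors had reported. A censored timer protocol attains this count. Giving the fusion center the sensor positions, or letting non-detecting sensors speak, saves only a bounded number of reports. Giving it the radius saves a fixed fraction of them, which is one half in the plane. These results are asymptotic. We have not estimated the additive constants, which may dominate at practical densities, and the model assumes ideal timers, free feedback and noise free detection.

\begin{thebibliography}{99}
\bibitem{SS15} A. Shoari and A. Seyedi, ``On the existence of an MVU estimator for target localization with censored, noise free binary detectors,'' arXiv:1505.04512, 2015.
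\bibitem{S15} A. Shoari, ``On the definition and existence of an MVU estimator for target location estimation,'' arXiv:1508.02341, 2015.
\bibitem{SS10} A. Shoari and A. Seyedi, ``Localization of an uncooperative target with binary observations,'' in \textit{Proc. IEEE SPAWC}, 2010.
\bibitem{FKV} F. Fodor, P. Kevei, and V. V\'igh, ``On random disc polygons in smooth convex discs,'' \textit{Adv. Appl. Probab.}, vol. 46, 2014.
\bibitem{Fodor} F. Fodor, ``Random ball-polytopes in smooth convex bodies,'' arXiv:1906.11480, 2019.
\bibitem{Reitzner} M. Reitzner, ``The combinatorial structure of random polytopes,'' \textit{Adv. Math.}, vol. 191, 2005.
\bibitem{BS} R. S. Blum and B. M. Sadler, ``Energy efficient signal detection in sensor networks using ordered transmissions,'' \textit{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{QJM} C. Quan, G. Joseph, and N. J. Myers, ``An energy-efficient ordered transmission-based sequential estimation,'' arXiv:2504.11638, 2025.
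\bibitem{GS} S. A. Goldman and R. H. Sloan, ``The power of self-directed learning,'' \textit{Machine Learning}, vol. 14, 1994.
\bibitem{DH} P. Devulapalli and S. Hanneke, ``The dimension of self-directed learning,'' arXiv:2402.13400, 2024.
\bibitem{SSS} S. Sabato, A. D. Sarwate, and N. Srebro, ``Auditing: active learning with outcome-dependent query costs,'' in \textit{Proc. NIPS}, 2013.
\bibitem{DKTZ} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, ``Self-directed linear classification,'' arXiv:2308.03142, 2023.
\bibitem{PLS} R. Paes Leme and J. Schneider, ``Contextual search via intrinsic volumes,'' arXiv:1804.03195, 2018.
\bibitem{Wolff} T. Wolff, ``Local smoothing type estimates on $L^p$ for large $p$,'' \textit{Geom. Funct. Anal.}, vol. 10, 2000.
\bibitem{Schneider} R. Schneider, \textit{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge Univ. Press, 2014.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi, \textit{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
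\end{thebibliography}
\end{document}
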